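# A Convexity Proof of the Basic Estimate for the Method of Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bertsekas' theorem on multiplier methods with partial elimination of constraints. The theorem concerns a smooth equality-constrained problem near a point where the constraint gradients are linearly independent and the second-order sufficiency condition holds. For multiplier estimates in a bounded set and a large penalty parameter $c$, the subproblem has a locally unique solution, and the new primal and dual errors are $O(1/c)$ times the old dual error. We take the constraint values as coordinates, which makes all the subproblems strictly convex on one fixed ball. The error estimates then follow from a single chain of inequalities. An example shows that boundedness, omitted from the printed statement, cannot be dropped.

**Key Words.** Multiplier methods, augmented Lagrangians, partial elimination of constraints, rate of convergence.

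## 1. Introduction

Consider the problem

$$\text{minimize } q(x),\qquad \text{subject to } h(x)=0,\quad l(x)=0, \tag{1}$$

where $q:R^n\to R$, $h:R^n\to R^m$, and $l:R^n\to R^r$. Given $\lambda\in R^m$ and $c>0$, one step of the method of multipliers with partial elimination of constraints solves

$$\begin{aligned}&\text{minimize } q(x)+\lambda'h(x)+\tfrac12c\|h(x)\|^2,\\&\text{subject to } l(x)=0,\end{aligned}\tag{2}$$

and uses the solution $x(\lambda,c)$ to form the next multiplier

$$\tilde\lambda(\lambda,c)=\lambda+c\,h[x(\lambda,c)]. \tag{3}$$

Norms are Euclidean, and a prime indicates a transpose. The case $r=0$ is the ordinary method of multipliers.

Let $\bar x$ be a solution of (1) satisfying linear independence and second-order sufficiency, and let $\bar\lambda$ be the multiplier of $h$. Bertsekas (Ref. 1, Proposition 3.1) showed that, for $\lambda$ in a set $\Lambda$ and all large $c$, problem (2) has a unique solution near $\bar x$, and that $x(\lambda,c)$ and $\tilde\lambda(\lambda,c)$ lie within $M\|\lambda-\bar\lambda\|/c$ of $\bar x$ and $\bar\lambda$. The printed statement puts no restriction on $\Lambda$. It must be read with $\Lambda$ bounded, since it is false for $\Lambda=R^m$ (Example 3.1).

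The difficulty is that the region where the cost in (2) is convex may shrink as $c$ grows. The following example shows both the difficulty and the remedy.

**Example 1.1.** *Loss and Recovery of Convexity*: Let $r=0$ and

$$q(x)=x_2^2,\qquad h(x)=x_1+x_2^2.$$

At $(x_1,0)$, the second derivative of the cost in (2) with respect to $x_2$ is $2(1+\lambda+cx_1)$. Thus, even for $\lambda=\bar\lambda=0$, there is no ball about $\bar x=0$ on which the cost is convex for all large $c$. In the coordinates $u=h(x)$, $v=x_2$, however, the cost is

$$v^2+\lambda u+\tfrac12cu^2,$$

which is strictly convex for every $\lambda$ and every $c>0$.

We show that this device works in general and yields the whole theorem.

The proof in Ref. 1 eliminates $l$, verifies the hypotheses for the reduced problem, and then quotes the case $r=0$ from Ref. 2 (see also Polyak and Tret'yakov, Ref. 3). The standard direct proof (Ref. 4, Sections 2.2 and 2.4) applies the implicit function theorem to the optimality system of (2), with parameters $(\lambda-\bar\lambda)/c$ and $1/c$. It needs invertibility of a bordered matrix uniformly in $1/c$, a separate argument that the resulting stationary point is a minimum, and a bound on the derivative of the implicit function. Other analyses use growth estimates for the augmented Lagrangian (Refs. 5–7) or stability theory for generalized equations (Refs. 8–9). They cover more general problems or weaker hypotheses, which we do not consider.

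In the proof below, the inverse function theorem is applied once, to a map involving neither $q$, $\lambda$, nor $c$. Existence and uniqueness come from minimizing a strictly convex function on a ball. Uniformity in $c$ is automatic, since increasing $c$ only adds a convex term. No primal–dual system is solved, and no sensitivity or sufficiency theorem is invoked.

The ingredients are classical. Constraint functions are standard local coordinates in nonlinear programming (Ref. 10), and convexity after a change of variables is known as hidden convexity (see, e.g., Ref. 11). The matrix step in Lemma 3.1 is a special case of the Finsler–Debreu lemma (Ref. 12). The closest earlier idea is the convexification of the primal functional by the penalty term (Ref. 4, Section 2.2). That functional is obtained by first minimizing out the free variables, which requires a sensitivity theorem, whereas we keep those variables. The parameter range (7) below also comes from Ref. 4. Our contribution is only the proof, which we have not seen elsewhere.

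## 2. Change of Coordinates

Throughout, $\bar x$ is a feasible point of (1) satisfying the following assumptions.

(A1) The functions $q,h,l$ are twice continuously differentiable near $\bar x$, and the $m+r$ gradients $\nabla h_i(\bar x)$, $\nabla l_j(\bar x)$ are linearly independent.

(A2) For some $\bar\lambda\in R^m$ and $\bar\mu\in R^r$, the function

$$L(x)=q(x)+\bar\lambda'h(x)+\bar\mu'l(x)$$

satisfies $\nabla L(\bar x)=0$, and $w'\nabla^2L(\bar x)w>0$ for all nonzero $w$ in

$$T=\{w\mid \nabla h(\bar x)'w=0,\ \nabla l(\bar x)'w=0\}.$$

Here, the columns of $\nabla h$ and $\nabla l$ are the constraint gradients. These are the hypotheses of Ref. 1, except that the Hessians need not be Lipschitz continuous.

We use the inverse function theorem in the following form. If a $C^2$ map $\Psi$ from a neighborhood of $\bar x$ in $R^n$ into $R^n$ has a nonsingular Jacobian at $\bar x$, then it maps some open neighborhood $W$ of $\bar x$ one-to-one onto an open set, and its inverse is $C^2$.

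Let $s=n-m-r$, and let $Z$ be an $n\times s$ matrix whose columns form an orthonormal basis of $T$. Blocks of dimension zero are to be omitted in what follows. Define

$$\Psi(x)=\big(h(x),\ Z'(x-\bar x),\ l(x)\big).$$

Then $\Psi(\bar x)=0$. A vector annihilated by the Jacobian of $\Psi$ at $\bar x$ lies in $T$ and is orthogonal to $T$, so it is zero. The theorem therefore applies, and for $z=(u,v)\in R^m\times R^s$ near the origin we may set

$$\xi(z)=\Psi^{-1}(u,v,0)\in W.$$

The map $\xi$ is $C^2$, parametrizes $\{x\in W\mid l(x)=0\}$ one-to-one, and satisfies

$$\xi(0)=\bar x,\qquad h[\xi(z)]=u,\qquad l[\xi(z)]=0,\qquad (\partial\xi/\partial v)(0)=Z. \tag{4}$$

The last identity holds because the Jacobian of $\Psi$ at $\bar x$ sends $Zv$ to $(0,v,0)$. For small $\epsilon>0$, the ball $\|z\|<\epsilon$ corresponds under $\xi$ exactly to the feasible points of (2) in the open neighborhood

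$$U_\epsilon=\{x\in W\mid \|h(x)\|^2+\|Z'(x-\bar x)\|^2<\epsilon^2\} \tag{5}$$

of $\bar x$. By (4), the cost in (2) at the point $\xi(z)$ is

$$G(z)=L[\xi(z)]+(\lambda-\bar\lambda)'u+\tfrac12c\|u\|^2. \tag{6}$$

## 3. Convergence Analysis: Existence, Uniqueness, and Error Estimates

**Proposition 3.1.** Under (A1) and (A2), there are an open neighborhood $U$ of $\bar x$ and positive scalars $\bar c,\delta,M$ such that, whenever

$$c\ge\bar c,\qquad \|\lambda-\bar\lambda\|\le\delta c, \tag{7}$$

problem (2) restricted to $U$ has a unique solution $x(\lambda,c)$, and

$$\|x(\lambda,c)-\bar x\|\le M\|\lambda-\bar\lambda\|/c, \tag{8}$$

$$\|\tilde\lambda(\lambda,c)-\bar\lambda\|\le M\|\lambda-\bar\lambda\|/c. \tag{9}$$

In particular, for any bounded set $\Lambda\subset R^m$, these conclusions hold for all $\lambda\in\Lambda$ and all

$$c\ge c^*=\max\Big\{\bar c,\ \sup_{\lambda\in\Lambda}\|\lambda-\bar\lambda\|/\delta\Big\}.$$

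We first establish the convexity on which the proof rests.

**Lemma 3.1.** Under (A1) and (A2), there are positive scalars $a,\alpha,\beta,\epsilon$ such that

$$P(z)=L[\xi(z)]+\tfrac12a\|u\|^2$$

is defined and strictly convex on $D=\{z\mid\|z\|\le\epsilon\}$, and for all $z\in D$,

$$z'\nabla P(z)\ge\alpha\|z\|^2,\qquad \|\nabla P(z)\|\le\beta\|z\|,\qquad \|\xi(z)-\bar x\|\le\beta\|z\|. \tag{10}$$

**Proof.** Since $\nabla L(\bar x)=0$, the chain rule gives $\nabla P(0)=0$, and the second derivatives of $\xi$ do not contribute to the Hessian of $L\circ\xi$ at the origin. By (4), this Hessian, partitioned according to $(u,v)$, has the form

$$\begin{bmatrix}A&B\\B'&C\end{bmatrix},\qquad C=Z'\nabla^2L(\bar x)Z.$$

By (A2), $C$ is positive definite. Take $a>0$ so large that $S=aI+A-BC^{-1}B'$ is positive definite. Then, for $z\ne0$,

$$z'\nabla^2P(0)z=u'Su+(v+C^{-1}B'u)'C(v+C^{-1}B'u)>0.$$

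By continuity, there are positive $\alpha,\beta,\epsilon$ such that, throughout $D$, the eigenvalues of $\nabla^2P$ lie in $[\alpha,\beta]$ and the Jacobian of $\xi$ has norm at most $\beta$. Hence, $P$ is strictly convex on $D$, and integration along the segment from $0$ to $z$ gives (10). □

**Proof of Proposition 3.1.** With the scalars of Lemma 3.1, put

$$U=U_\epsilon,\qquad \bar c=2a,\qquad \delta=\alpha\epsilon/(4\beta),\qquad M=2\beta(a+\beta)/\alpha.$$

Let $(\lambda,c)$ satisfy (7), and write $d=\lambda-\bar\lambda$. By (6),

$$G(z)=P(z)+d'u+\tfrac12(c-a)\|u\|^2.$$

This function is continuous and strictly convex on the compact ball $D$, so it has a unique minimizer there, which we denote by $z=(u,v)$.

The points $(u,tv)$ and $(tu,v)$ belong to $D$ for $0\le t\le1$. Along each of these two segments, $G$ is least at $t=1$, so its derivative at $t=1$ is nonpositive:

$$v'\nabla_vP(z)\le0,\qquad u'\nabla_uP(z)+d'u+(c-a)\|u\|^2\le0.$$

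Together with (10), these inequalities give

$$\alpha\|z\|^2\le z'\nabla P(z)\le u'\nabla_uP(z)\le\|d\|\,\|u\|-(c-a)\|u\|^2. \tag{11}$$

The last member of (11) is therefore nonnegative, so $\|u\|\le\|d\|/(c-a)\le2\|d\|/c$. The third member is at most $\beta\|u\|\,\|z\|$ by (10), so $\alpha\|z\|\le\beta\|u\|$. Hence,

$$\|z\|\le(2\beta/\alpha)\|d\|/c\le\epsilon/2. \tag{12}$$

Thus, $z$ is interior to $D$. By (5) and (6), $x(\lambda,c)=\xi(z)$ is the unique solution of (2) restricted to $U$, and (8) follows from (10) and (12).

Finally, since $z$ is interior, $\nabla_uG(z)=0$. By (3) and (4), this yields

$$\tilde\lambda(\lambda,c)-\bar\lambda=d+cu=au-\nabla_uP(z).$$

The right-hand side has norm at most $(a+\beta)\|z\|$, and (12) gives (9). □

Convergence of the method follows by induction. Let $x_k=x(\lambda_k,c_k)$ and $\lambda_{k+1}=\tilde\lambda(\lambda_k,c_k)$, where

$$c_k\ge\max\{\bar c,\ 2M,\ \|\lambda_0-\bar\lambda\|/\delta\}\qquad\text{for all }k.$$

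By (9), each step at least halves the multiplier error, so (7) remains valid and $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$. The multipliers converge at least linearly, and superlinearly if $c_k\to\infty$.

We end by showing that the restriction on $\lambda$ cannot be removed.

**Example 3.1.** *Unbounded Multiplier Sets*: On $R^3$, let

$$q(x)=x_3^2,\qquad h(x)=\exp(x_1)-1,\qquad l(x)=x_2.$$

All the hypotheses of Ref. 1 hold at $\bar x=0$, with $\bar\lambda=\bar\mu=0$. The derivative of the cost in (2) with respect to the unconstrained variable $x_1$ is

$$[\lambda-c+c\exp(x_1)]\exp(x_1).$$

For $\lambda\ge c$, this is positive everywhere, so (2) has no local minimum at all. Consequently, no $c^*$ works for $\Lambda=R$, and the bound $\delta c$ in (7) cannot in general be replaced by one that grows faster than linearly in $c$.
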